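# How the Big-M Constant Governs Optimality Certificates for Gaussian ℓ₀-Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact solvers for ℓ₀-regularized least-squares are usually given a "Big-M" bound equal to $\gamma$ times the amplitude of the solution. We study how many measurements $m$ they need to prove optimality. We consider wide Gaussian dictionaries with $n$ columns, $k$-sparse signals of bounded dynamic range, a fixed regularization weight and $\gamma\ge2$. The solution is then easy to find once $m\gg k\log n$. We show that Branch-and-Bound (BnB) with semidefinite bounds and ideal peeling has a threshold at $m=\min(\gamma^2k^{3/2},k^2)$, up to logarithmic factors. Above it, one node suffices, as does a simple polynomial-time test. Below it, $2^{\Omega(k)}$ nodes are necessary. For bounded $\gamma$ and $n\gg k^2$, the exponent $3/2$ is optimal among all polynomial-time exact solvers, assuming the bipartite planted clique conjecture. We also give a trade-off between time and sample size, with a nearly matching bound for low-degree polynomials.

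## I. Introduction

This paper concerns the cost of solving exactly the problem
$$\min_{\mathbf x\in\mathbb R^n}\ \mathrm P(\mathbf x)\triangleq\tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2+\lambda\|\mathbf x\|_0,\tag{1}$$
with $\mathbf y\in\mathbb R^m$, $\mathbf A\in\mathbb R^{m\times n}$ and $\lambda>0$. BnB solvers [1]–[4] commonly add a constraint $\|\mathbf x\|_\infty\le M$, on which their relaxations rely. Guyard, Monnoyer, Elvira and Herzet [1] introduced *safe peeling*, which shrinks this box at each node. They measured solving times on Gaussian instances as a function of the ratio $\gamma$ between $M$ and the amplitude of the solution. Their study raises two questions. How much is a good bound worth? Can peeling make up for a poor one?

We address both in a Gaussian model with bounded dynamic range, fixed $\lambda$ and $\gamma\ge2$, specified in Sec. III-B. Let
$$m_L\triangleq\min\Big(\frac{\gamma^2k^{3/2}}{\sqrt L},\ \frac{k^2}{L}\Big),\qquad m^\star\triangleq m_1 .\tag{2}$$
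Our results are as follows.

- A safe test of cost $n^{L+O(1)}$ proves optimality when $m\ge Cm_L\log n$ (Thm. 1).
- BnB with semidefinite bounds stops at the root when $m\ge Cm^\star\log n$. When $m=o(m^\star/\log n)$, it needs $2^{\Omega(k)}$ nodes, even with ideal peeling and an optimal incumbent (Thm. 2).
- Under the bipartite planted clique conjecture, no polynomial-time exact solver succeeds when $m=o(k^{3/2}/\log n)$ and $k^2=o(n)$ (Thm. 3).
- When $m=o(m_D)$ and $n\ge k^2$, polynomials of degree $D$ cannot detect a planted better solution (Thm. 4).

A tight bound thus lowers the threshold from $k^2$ to $k^{3/2}$ measurements. This advantage vanishes at $\gamma\approx k^{1/4}$, and peeling with these relaxations does not restore it.

Exactness of convex relaxations on Gaussian data has been studied for objectives with a ridge term [5], [6], which (1) lacks. Without that term, the known route is to certify a restricted isometry property. This takes about $k^2/L$ measurements in time $n^{O(L)}$ [7], and there is evidence that this cannot be improved [8], [9]. These are the works closest to ours, and they supply the second term in (2). To our knowledge, the first term is new, as are the lower bounds for (1). Our arguments borrow from sparse PCA [10], [11], quiet planting [12] and the Gaussianization of graphs [13].

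Sec. III describes the setting. Sec. IV presents the test and Sec. V the lower bounds. All proofs are given in the appendices.

## II. Notations

The $j$-th column of $\mathbf A$ is $\mathbf a_j$, and $\mathbf A_S$, $\mathbf x_S$ are restrictions to an index set $S$. The Euclidean and spectral norms are both written $\|\cdot\|$. For a symmetric matrix $\mathbf H$, $\mathrm{off}(\mathbf H)$ is $\mathbf H$ with its diagonal set to zero, and $\|\mathbf H\|_{(L)}$ is the largest norm of a principal submatrix of order at most $L$. We let $[x]_+=\max(x,0)$.

Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. We count operations on real numbers and allow exact Gaussian sampling.

## III. Setting

### A. Exact solvers

A BnB method with a Big-M constraint solves
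$$p^\star=\min_{\|\mathbf x\|_\infty\le M}\mathrm P(\mathbf x).\tag{3}$$
An *exact solver* is an algorithm which, on every input, either returns a minimizer of (3) or gives up. It *succeeds* if it does not give up. BnB with a time limit is an example.

That the box contains the minimizers of (1) is information supplied by the user. It does not follow from the constraint being inactive, which is the criterion used in [1, Sec. V-B]. Indeed, take $\mathbf a_1=(1,0)$, $\mathbf a_2=(1,\delta)$, $\mathbf y=(0,1)$, $\lambda=1/8$ and $0<\delta M<1/8$. The solution of (3) is $\mathbf 0$, with value $1/2$, whereas $\mathrm P(-1/\delta,1/\delta)=1/4$.

### B. Random model

We fix $\lambda\in(0,1/2)$ and $b\ge1$. All probabilistic statements assume the following.

- The entries of $\mathbf A$ are independent $\mathcal N(0,1/m)$.
- The deterministic vector $\mathbf x^\dagger$ has support $S$ of size $k$, with $\min_{i\in S}|x_i^\dagger|\ge1$ and $\|\mathbf x^\dagger\|_\infty=b$.
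- $\mathbf y=\mathbf A\mathbf x^\dagger+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf A$ and $\sigma^2\le k/m$. This allows a constant signal-to-noise ratio.
- $k\log n=o(m)$, $m=o(n)$ and $n\le k^{O(1)}$.
- $M=\gamma b$, where $\gamma\in[2,\infty]$ may depend on $k$.

We write $B$ for the complement of $S$, $N=n-k$, and $\boldsymbol\Pi$ for the orthogonal projector onto the range of $\mathbf A_S$. We let $\hat{\mathbf x}$ be the least-squares fit on $S$ and $\mathbf w=\mathbf y-\mathbf A\hat{\mathbf x}$.

**Lemma 1.** *W.h.p., $S=\{j:|\mathbf a_j^{\mathrm T}\mathbf y|>1/2\}$, $\|\hat{\mathbf x}\|_\infty=b+o(1)$, and $\hat{\mathbf x}$ is the unique minimizer of both (1) and (3).*

The box is therefore valid, and one thresholding step finds the optimal support. All the difficulty lies in proving that it is optimal.

### C. Bounding and peeling

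A BnB node carries a domain $\mathcal X=\prod_j\mathcal X_j$, equal to $[-M,M]^n$ at the root. An upper bound $\bar p\ge p^\star$ is available. We use the standard combination of local distributions with a semidefinite constraint [14].

Let $r\ge2$. An *$r$-local distribution* on $\mathcal X$ assigns a finitely supported law on $\prod_{j\in I}\mathcal X_j$ to each set $I$ of at most $r$ indices, consistently under marginalization. It defines an expectation $\tilde{\mathbb E}$ on sums of functions of at most $r$ coordinates. We require that
$$\tilde{\mathbb E}\Big(\sum_jf_j(x_j)\Big)^2\ge0,\qquad \tilde{\mathbb E}\Big[f(x_j)\big(\bar p/\lambda-\|\mathbf x\|_0\big)\Big]\ge0\tag{4}$$
for all real functions $f_1,\dots,f_n$, all $j$ and all $f\ge0$. Let $\mathrm{val}_r(\mathcal X)$ be the infimum of $\tilde{\mathbb E}\,\mathrm P(\mathbf x)$ under these conditions. Considering point masses shows that, if $\mathrm{val}_r(\mathcal X)\ge\bar p$, no point of $\mathcal X$ improves on $\bar p$.

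A *BnB procedure of order $r$* applies the following operations, in any order, until all leaves are pruned.

- *Branching:* choose an index $j$ not yet branched on along the current path, and create the children $x_j=0$ and $x_j\ne0$.
- *Pruning:* discard a node such that $\mathrm{val}_r(\mathcal X)\ge\bar p$.
- *Peeling:* delete any set $Y\subseteq\mathcal X_j$ such that replacing $\mathcal X_j$ by $Y$ gives $\mathrm{val}_r\ge\bar p$. Children inherit the deletion.

By (4), $\mathrm{val}_r$ is at least the Big-M bound, as one sees by evaluating the relaxed objective at $\tilde{\mathbb E}\mathbf x$. The moments of $\tilde{\mathbb E}$ also satisfy every valid convex constraint on $r$ coordinates. The class thus covers the peeling rule of [1], the optimal perspective relaxation [15] and the rank-one relaxations of order $r$ [16].

## IV. A safe optimality test

### A. Construction

In this subsection the data are arbitrary. The candidate $\hat{\mathbf x}$ is any vector with support $S$ of size $k$ such that $\mathbf A_S^{\mathrm T}\mathbf w=\mathbf 0$. For $2\le L\le k$, set
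$$K=k+\frac{\mathrm P(\hat{\mathbf x})}\lambda,\quad x_{\min}=\min_{i\in S}|\hat x_i|,\quad\omega=\|\mathbf A^{\mathrm T}\mathbf w\|_\infty,\quad\delta_L(\mathbf H)=\frac{K\,\|\mathrm{off}(\mathbf H)\|_{(L)}}{L-1}.$$

When $M\omega$ is small, a better solution must drop some columns of $\mathbf A_S$ and imitate them with others. The box limits the coefficients it can use. It then suffices to examine the other columns after projection onto the $k$-dimensional range of $\mathbf A_S$.

**Proposition 1.** *Let $\mathbf H=\mathbf A_B^{\mathrm T}\boldsymbol\Pi\mathbf A_B$ and $\Lambda=\max_jH_{jj}+\delta_L(\mathbf H)$. If $\|\hat{\mathbf x}\|_\infty\le M<\infty$ and*
$$M\omega\le\lambda/2,\qquad\sigma_{\min}(\mathbf A_S)\,x_{\min}>\sqrt{2\lambda}+M\sqrt{2\Lambda},\tag{5}$$
*then $\hat{\mathbf x}$ is the unique minimizer of (3).*

This test peels all the intervals outside $S$ down to $\{0\}$ at once. For large $M$, we fall back on the sparse-eigenvalue certificate of [7].

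**Proposition 2.** *Let $\kappa=\min_j\|\mathbf a_j\|^2-\delta_L(\mathbf A^{\mathrm T}\mathbf A)$. If $\kappa x_{\min}^2>2\lambda$ and $\omega^2<2\lambda\kappa$, then $\hat{\mathbf x}$ is the unique minimizer of (1).*

### B. Guarantee

Consider the algorithm which selects a support as in Lemma 1 and computes the least-squares fit. It returns this fit if the fit lies in the box and passes one of the two tests, and gives up otherwise. It is an exact solver of cost $n^{L+O(1)}$.

**Theorem 1.** *There is a constant $C=C(\lambda,b)$ such that, if $2\le L\le k$ and $m\ge Cm_L\log n$, this solver succeeds w.h.p.*

The exponent $3/2$ has a simple origin. Two projected columns have an inner product of order $\sqrt k/m$, against $1/\sqrt m$ before projection. For $L=2$, the quantity $M^2\Lambda$ is therefore about $\gamma^2k^{3/2}/m$.

Choosing the smallest admissible $L$ gives the solving time
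$$n^{O(1+\min(\gamma^4k^3\log^2n/m^2,\ k^2\log n/m))}.$$

## V. Lower bounds

### A. BnB with peeling

**Theorem 2.** *There are constants $c,C>0$, depending only on $\lambda$ and $b$, such that the following holds.*

*i) If $m\ge Cm^\star\log n$ and $\bar p=\mathrm P(\hat{\mathbf x})$, then w.h.p. the root can be pruned at order $2$.*

*ii) If $m\,r^4\log n=o(m^\star)$, then w.h.p. every BnB procedure of order $r$ creates at least $2^{ck}$ nodes, even if $\bar p=p^\star$.*

The theorem uses no complexity assumption. The order $r$ may grow with $k$, and peeling steps are not counted.

For example, let $m=k^{7/4}$ and $r=2$, and fix $\eta>0$. One node suffices for $\gamma\le k^{1/8-\eta}$, and $2^{ck}$ nodes are needed for $\gamma\ge k^{1/8+\eta}$. The data and the minimizer are the same in both cases.

### B. Arbitrary solvers

We use the bipartite planted clique conjecture [17, Conj. 2.3]. It concerns random bipartite graphs with edge probability $1/2$ and sides of polynomially related sizes $k$ and $N$. It states that no polynomial-time algorithm detects, with vanishing error probabilities, a uniformly planted complete $\rho\times t$ subgraph when $\rho=o(\sqrt k)$ and $t=o(\sqrt N)$.

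**Theorem 3.** *Assume this conjecture, and that the model parameters are computable in polynomial time. If $k^2=o(n)$ and $m=o(k^{3/2}/\log n)$, then no polynomial-time exact solver succeeds w.h.p.*

For bounded $\gamma$, Thms. 1 and 3 match up to logarithmic factors. For growing $\gamma$ we do not have a matching reduction. We prove instead a bound for low-degree polynomials, the type of evidence used in [9], [12]. Let $\mathbb P_0$ be the law of Sec. III-B.

**Theorem 4.** *Let $n\ge k^2$, $D\ge1$ and $m=o(m_D)$. There is a law $\mathbb P_1$ on instances, with the same marginal for $(\mathbf A_S,\mathbf y)$ as $\mathbb P_0$, such that:*

*i) under $\mathbb P_1$, w.h.p. $p^\star\le\mathrm P(\hat{\mathbf x})-\lambda k/4$;*

*ii) conditionally on any $(\mathbf A_S,\mathbf y)$ with $\|\mathbf A_S\|\le2$, and uniformly over polynomials $f$ of degree at most $D$ in $\mathbf A_B$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}.$$

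The event $\|\mathbf A_S\|\le2$ holds w.h.p. An exact solver which succeeds w.h.p. under $\mathbb P_0$ distinguishes the two laws, since w.h.p. it cannot return $\hat{\mathbf x}$ under $\mathbb P_1$. With $D=L$, the bound matches Thm. 1 up to a logarithmic factor, for every $\gamma\ge2$.

## VI. Conclusion

In our Gaussian model, semidefinite BnB needs about $\min(\gamma^2k^{3/2},k^2)$ measurements to certify a solution efficiently, and peeling does not move this threshold. For bounded $\gamma$ and $n\gg k^2$, the same threshold applies to all polynomial-time exact solvers under the bipartite planted clique conjecture. A matching reduction for growing $\gamma$, the range $1\le\gamma<2$ and vanishing $\lambda$ remain open.

## Appendix A. Proof of the main results

We use Lemmas 2–4 of App. B throughout.

### A. Proof of Propositions 1 and 2

Let $\mathrm P(\mathbf x)\le\mathrm P(\hat{\mathbf x})$ and $\mathbf h=\mathbf x-\hat{\mathbf x}$. Then $\|\mathbf h\|_0\le K$. Let $d$ be the number of zeros of $\mathbf x_S$, and let $d'=\|\mathbf x_B\|_0$. Since $\mathbf A_S^{\mathrm T}\mathbf w=\mathbf 0$,
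$$0\ge\mathrm P(\mathbf x)-\mathrm P(\hat{\mathbf x})=\tfrac12\|\mathbf A\mathbf h\|^2-\mathbf w^{\mathrm T}\mathbf A_B\mathbf h_B+\lambda(d'-d).\tag{6}$$

For Prop. 1, let $\mathbf x$ lie in the box. The linear term in (6) is at most $M\omega d'\le\lambda d'/2$ in absolute value. Hence $d'\le2d$ and $\|\mathbf A\mathbf h\|^2\le2\lambda d$. Lemma 2 gives
$$\|\boldsymbol\Pi\mathbf A_B\mathbf h_B\|^2\le\Lambda\|\mathbf h_B\|^2\le2\Lambda M^2d.$$
Since $\mathbf A_S\mathbf h_S=\boldsymbol\Pi\mathbf A\mathbf h-\boldsymbol\Pi\mathbf A_B\mathbf h_B$, we obtain
$$\sigma_{\min}(\mathbf A_S)\,x_{\min}\sqrt d\le\|\mathbf A_S\mathbf h_S\|\le\big(\sqrt{2\lambda}+M\sqrt{2\Lambda}\big)\sqrt d .$$
By (5), $d=0$. Thus $d'=0$ and $\mathbf A_S\mathbf h_S=\mathbf 0$, so $\mathbf h=\mathbf 0$.

For Prop. 2, Lemma 2 gives $\|\mathbf A\mathbf h\|^2\ge\kappa\|\mathbf h\|^2$. The right-hand side of (6) is therefore at least
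$$\sum_{i\in S}\Big(\tfrac\kappa2h_i^2-\lambda\mathbb 1_{x_i=0}\Big)+\sum_{j\in B}\Big(\tfrac\kappa2h_j^2-\omega|h_j|+\lambda\mathbb 1_{h_j\ne0}\Big).$$
By the hypotheses, each term is positive if its entry of $\mathbf h$ is nonzero, and zero otherwise. Hence $\mathbf h=\mathbf 0$. ∎

### B. Proof of Lemma 1 and Theorem 1

By Lemma 3, the following hold w.h.p. Thresholding returns $S$, and $\|\hat{\mathbf x}\|_\infty=b+o(1)$. Moreover, $K=O(k)$ and $\omega^2\le Ck\log n/m$. Each of $x_{\min}$, $\sigma_{\min}(\mathbf A_S)$ and $\min_j\|\mathbf a_j\|$ is at least $1-o(1)$.

Applying (11) to $\sqrt m\mathbf A$ gives
$$\delta_L(\mathbf A^{\mathrm T}\mathbf A)\le C\sqrt{\frac{k^2\log n}{Lm}}+o(1).$$
Since $2\lambda<1$, Prop. 2 applies when $m\ge Ck^2\log n/L$ with $C$ large. The choice $L=k$ proves Lemma 1.

Given $\mathbf A_S$, the matrix $m\mathbf H$ has the law of $\mathbf G^{\mathrm T}\mathbf G$, where $\mathbf G$ is $k\times N$ standard Gaussian. By (11) and $L\le k$,
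$$\Lambda\le\frac km+C\,\frac kL\cdot\frac{\sqrt{kL}\,\log n}{m}\le\frac{Ck^{3/2}\log n}{m\sqrt L}.$$
The same bound holds for $\omega^2$. Hence (5) holds when $m\ge C\gamma^2k^{3/2}\log n/\sqrt L$ with $C$ large. ∎

### C. Proof of Theorem 2, part i)

We repeat the proofs of Props. 1 and 2 with $L=2$, under an expectation such that $\tilde{\mathbb E}\,\mathrm P(\mathbf x)\le\mathrm P(\hat{\mathbf x})$. We replace $d$, $d'$, the linear term and all squared norms by their expectations.

The first condition in (4) preserves the triangle inequality and the inequalities between quadratic forms. Inequalities in a single coordinate are preserved because the marginals are true laws. Only Lemma 2 remains to be replaced. We have $2|h_ih_j|\le h_i^2\mathbb 1_{h_j\ne0}+h_j^2\mathbb 1_{h_i\ne0}$, so the second condition in (4) yields
$$\big|\tilde{\mathbb E}\,\mathbf h^{\mathrm T}\mathrm{off}(\mathbf H)\mathbf h\big|\le\max_{i\ne j}|H_{ij}|\sum_i\tilde{\mathbb E}\big[h_i^2(k+\|\mathbf x\|_0)\big]\le\delta_2(\mathbf H)\,\tilde{\mathbb E}\|\mathbf h\|^2$$
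for any symmetric $\mathbf H$. The same holds for $\mathbf h_B$.

Either test thus forces $\tilde{\mathbb E}\|\mathbf h\|^2=0$, so $\mathrm{val}_2=\mathrm P(\hat{\mathbf x})$ at the root. By Thm. 1, one of the tests passes w.h.p. ∎

### D. Proof of Theorem 2, part ii)

In the remaining proofs, $\varepsilon>0$ is a small constant depending on $\lambda$ and $b$. We set
$$t=\lfloor\varepsilon k\rfloor,\qquad a=\min\big(M,\sqrt{m/k}\big),\qquad\boldsymbol\Delta=\mathrm{Diag}(\mathbf x_S^\dagger).$$
For large $k$, we have $2b\le a\le M$.

*Step 1: a covariance in the kernel of $\mathbf A$.* Let $\boldsymbol\Gamma$ be the projector onto the row space of $\mathbf A_B$, and let $\mathbf F=\mathbf A_B^{\mathrm T}(\mathbf A_B\mathbf A_B^{\mathrm T})^{-1}\mathbf A_S\boldsymbol\Delta$. In blocks indexed by $(S,B)$, define
$$\boldsymbol\Sigma=\begin{pmatrix}\boldsymbol\Delta\\-\mathbf F\end{pmatrix}\begin{pmatrix}\boldsymbol\Delta\\-\mathbf F\end{pmatrix}^{\mathrm T}+\frac{a^2t}N\begin{pmatrix}\mathbf 0&\mathbf 0\\\mathbf 0&\mathbf I-\boldsymbol\Gamma\end{pmatrix}.$$
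Then $\boldsymbol\Sigma\succeq0$ and $\mathbf A\boldsymbol\Sigma=\mathbf 0$.

W.h.p. $\sigma_{\min}(\mathbf A_B)^2\ge N/(2m)$, so $\|\mathbf F\|^2\le Cm/N$. For an orthogonal matrix $\mathbf O$, replacing $\mathbf A_B$ by $\mathbf A_B\mathbf O^{\mathrm T}$ preserves its law and maps $(\mathbf F,\boldsymbol\Gamma)$ to $(\mathbf O\mathbf F,\mathbf O\boldsymbol\Gamma\mathbf O^{\mathrm T})$. Each column of $\mathbf F$ thus has a uniform direction, and w.h.p. all entries of $\mathbf F$ are at most $C\sqrt{m\log n}/N$ in magnitude.

Applying Lemma 4 to $\mathbf F\mathbf F^{\mathrm T}$ and to $\boldsymbol\Gamma$ gives, uniformly over distinct $i,j\in B$,
$$\Sigma_{jj}=(1+o(1))\frac{a^2t}N,\qquad|\Sigma_{ij}|\le C\,\frac{m\sqrt{k\log n}+a^2t\sqrt{m\log n}}{N^2}.\tag{7}$$
In particular, $\Sigma_{jj}\le1$ on $B$, because $a^2t\le m=o(N)$.

*Step 2: local laws.* For $i\in S$, let $h_i=\pm x_i^\dagger$ with equal probabilities. For $j\in B$, let $h_j=\pm a$ with probability $\Sigma_{jj}/(2a^2)$ each, and $h_j=0$ otherwise. For $i\ne j$, set
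$$c_{ij}=\frac{\Sigma_{ij}}{\mathbb E|h_i|\,\mathbb E|h_j|}.$$
This coefficient vanishes when $i,j\in S$. We have $\mathbb E|h_i|\ge1$ on $S$ and $\mathbb E|h_j|=(1+o(1))at/N$ on $B$. Step 1 then gives
$$\max_{i\ne j}|c_{ij}|\le C_\varepsilon\Big(\frac{m\sqrt{\log n}}{a^2k^{3/2}}+\frac{\sqrt{m\log n}}k\Big)=o(r^{-2}).\tag{8}$$
The last equality follows from $mr^4\log n=o(m^\star)$. When $a^2=m/k$, note that the first term is at most the second.

For $|I|\le r$, give $\mathbf h_I$ the density
$$1+\sum_{i<j,\ i,j\in I}c_{ij}\,\mathrm{sign}(h_i)\,\mathrm{sign}(h_j)$$
with respect to the product of the above laws, where $\mathrm{sign}(0)=0$. These densities are nonnegative by (8). They are consistent because the signs are centered. Moreover, $\tilde{\mathbb E}\,\mathbf h\mathbf h^{\mathrm T}=\boldsymbol\Sigma$.

Any function of $h_j$ can be written $f_j=\alpha_j+\beta_jh_j+f_j^\perp$, with $f_j^\perp$ orthogonal to $1$ and $h_j$. Since $\mathrm{sign}(h_j)$ is proportional to $h_j$,
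$$\tilde{\mathbb E}\Big(\sum_jf_j\Big)^2=\Big(\sum_j\alpha_j\Big)^2+\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta+\sum_j\mathbb E(f_j^\perp)^2\ge0 .$$

*Step 3: fixing coordinates.* Let $W$ be any set of at most $t+1$ indices. Choose values $(v_j)_{j\in W}$ of magnitude at most $2b$, except for one which may have magnitude up to $a$. Define $x_j=v_j$ on $W$ and $x_j=x_j^\dagger+h_j$ elsewhere.

Each $x_j$ is a function of $h_j$, so we obtain consistent local laws satisfying the first condition in (4). For $i\in S\setminus W$, $x_i$ vanishes with probability $1/2$. Hence, by (7),
$$\tilde{\mathbb E}\|\mathbf x\|_0\le k/2+3t+1.$$
By (8), pair densities are at most $1+o(1)$. For $f\ge0$ and $\varepsilon$ small, this gives
$$\tilde{\mathbb E}\big[f(x_j)\|\mathbf x\|_0\big]\le\big(1+(1+o(1))\tilde{\mathbb E}\|\mathbf x\|_0\big)\,\tilde{\mathbb E}f(x_j)\le k\,\tilde{\mathbb E}f(x_j).$$
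Lemma 1 gives $\bar p\ge p^\star\ge\lambda k$, so the second condition in (4) holds too.

Write $\mathbf x=\mathbf x^\dagger+\mathbf h+\mathbf e$, with $\mathbf e$ supported on $W$. We have $\tilde{\mathbb E}\|\mathbf A\mathbf h\|^2=0$. By Lemma 3 and $a^2\le m/k=o(k)$,
$$\tilde{\mathbb E}\|\mathbf A\mathbf e\|^2\le2\,\tilde{\mathbb E}\|\mathbf e\|^2\le C\varepsilon k,$$
with $C$ independent of $\varepsilon$. The triangle inequality, $\|\boldsymbol\xi\|^2\le2k$ and (12) now give, for $\varepsilon$ small,
$$\tilde{\mathbb E}\,\mathrm P(\mathbf x)\le\tfrac12\|\boldsymbol\xi\|^2+\tfrac{\lambda k}2+C\sqrt\varepsilon\,k\le p^\star-\tfrac{\lambda k}4.\tag{9}$$
W.h.p., this holds simultaneously for all choices of $W$ and of the values.

*Step 4: the tree.* At each node, we call the following values *protected*.

- If $j$ has not been branched on: the interval $[-2b,2b]$ for $j\in S$, and $[-a,a]$ for $j\in B$.
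- After the decision $x_j=0$: the value $0$.
- After the decision $x_j\ne0$: the value $1$.

The root domain contains all protected values, and branching preserves this property. Consider a node of depth at most $t$ whose domain contains them.

Fix each branched coordinate to its protected value. By (9), the node cannot be pruned. Next, suppose that a set $Y\subseteq\mathcal X_j$ contains a protected value $v$. Fixing $x_j=v$ as well, (9) shows that $Y$ cannot be peeled.

Protected values thus survive any number of peeling steps, and the node must be branched on. By induction, the tree has $2^t$ nodes at depth $t$. ∎

### E. Proof of Theorem 3

*Step 1: a scalar estimate.* Let $\phi(z)=0$ if $|z|\le\sqrt\lambda$, and let $\phi(z)$ be the projection of $z$ onto $[-2b,2b]$ otherwise. Set
$$\psi(z)=\tfrac12(\phi(z)-z)^2-\lambda\mathbb 1_{\phi(z)=0}.$$
For $g\sim\mathcal N(0,\tau^2)$ and $1\le|x|\le b$,
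$$\mathbb E\,\psi(x+g)\le\tfrac12\mathbb E[|g|-b]_+^2-\tfrac\lambda2\,\mathbb P\big(b-\sqrt\lambda\le g\le b\big).$$
As $\tau\to0$, the first term is negligible compared with the second. We fix $\tau$ so that the right-hand side equals $-2c_1$ for some $c_1>0$.

*Step 2: the reduction.* Let $\mu=1/(4\sqrt{\log n})$ and $\rho=\lceil\tau^2km/(t\mu)^2\rceil$. The hypotheses give $\rho\to\infty$, $\rho=o(\sqrt k)$ and $t=o(\sqrt N)$. Consider a $k\times N$ adjacency matrix, possibly with a planted block $R\times T$ of size $\rho\times t$.

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. In the spirit of [13], replace each $1$ by a sample from $\varphi_\mu$. Replace each $0$ by a sample from the density proportional to $[2\varphi_0-\varphi_\mu]_+$, obtained by rejection.

The function $2\varphi_0-\varphi_\mu$ is negative only beyond $(\log2)/\mu+\mu/2$, where $\varphi_\mu$ has mass at most $n^{-3}$. Up to total variation $O(kNn^{-3})=o(1)$, the resulting matrix $\mathbf G$ is therefore standard Gaussian, shifted by $\mu\mathbf 1_R\mathbf 1_T^{\mathrm T}$ in the planted case.

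Sample $(\mathbf A_S,\mathbf y)$ from the model. Independently, sample a uniform $k\times k$ orthogonal matrix $\mathbf O$ and a standard Gaussian $m\times N$ matrix $\mathbf G'$. Set
$$\mathbf U=\mathbf A_S(\mathbf A_S^{\mathrm T}\mathbf A_S)^{-1/2}\mathbf O,\qquad\mathbf A_B=\big(\mathbf U\mathbf G+(\mathbf I-\boldsymbol\Pi)\mathbf G'\big)/\sqrt m .$$
Run the solver, and answer "not planted" if and only if it returns $\hat{\mathbf x}$.

*Step 3: correctness.* The columns of $\mathbf U$ form an orthonormal basis of the range of $\mathbf A_S$. Without planting, the instance therefore follows the model up to total variation $o(1)$. By Lemma 1, a solver which succeeds w.h.p. leads to the right answer w.h.p.

With planting, up to the same error,
$$\mathbf A_B\mathbf 1_T=\frac{t\mu}{\sqrt m}\mathbf U\mathbf 1_R+\boldsymbol\zeta,\qquad\boldsymbol\zeta\sim\mathcal N\big(\mathbf 0,\tfrac tm\mathbf I\big).$$
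We may write $\mathbf O\mathbf 1_R=-\sqrt\rho\,\mathbf g/\|\mathbf g\|$ with $\mathbf g\sim\mathcal N(\mathbf 0,\tau^2\mathbf I_k)$. W.h.p., $t\mu\sqrt{\rho/m}=(1+o(1))\|\mathbf g\|$ and $\|\mathbf A_S^{\mathrm T}\mathbf A_S-\mathbf I\|=o(1)$. Hence
$$\|\mathbf A_S\mathbf g+\mathbf A_B\mathbf 1_T\|\le\sqrt{2t}+o(\sqrt k).$$

Define $\mathbf x_S=\phi(\mathbf x_S^\dagger+\mathbf g)$ entrywise, and $\mathbf x_B=\mathbf 1_T$. This point lies in the box. Let $\mathbf e=\mathbf x_S-\mathbf x^\dagger_S-\mathbf g$. By Chebyshev's inequality, w.h.p. $\|\mathbf e\|^2\le Ck$ and $\sum_{i\in S}\psi(x_i^\dagger+g_i)\le-c_1k$.

Since $\|\boldsymbol\Pi\boldsymbol\xi\|^2=o(k)$, we also have $\|\boldsymbol\xi-\mathbf A_S\mathbf e\|^2=\|\boldsymbol\xi\|^2+\|\mathbf e\|^2+o(k)$. Therefore
$$\mathrm P(\mathbf x)\le\tfrac12\|\boldsymbol\xi\|^2+\lambda k-c_1k+C\sqrt\varepsilon\,k,$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, this is less than $\mathrm P(\hat{\mathbf x})$ by (12), which involves only $(\mathbf A_S,\boldsymbol\xi)$. An exact solver then cannot return $\hat{\mathbf x}$. Both error probabilities vanish, contradicting the conjecture. ∎

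### F. Proof of Theorem 4

Draw independently a uniform $\mathbf s\in\{\pm1\}^S$ and a uniform set $T\subseteq B$ of size $t$. Put
$$\mathbf v=\mathbf 1_T/\sqrt t,\qquad\beta=1-a^{-2},\qquad\boldsymbol\mu=-\frac{\sqrt m}{a\sqrt t}\mathbf A_S\boldsymbol\Delta\mathbf s .$$
Under $\mathbb P_1$, given $(\mathbf A_S,\mathbf y,\mathbf s,T)$, the rows of $\sqrt m\mathbf A_B$ are independent, and the $i$-th has law $\mathcal N(\mu_i\mathbf v,\mathbf I-\beta\mathbf v\mathbf v^{\mathrm T})$.

*Part i).* Take $\mathbf x_S=\mathbf x_S^\dagger+\boldsymbol\Delta\mathbf s$ and $\mathbf x_B=a\mathbf 1_T$. This point lies in the box, and $\mathbf A(\mathbf x-\mathbf x^\dagger)\sim\mathcal N(\mathbf 0,\frac tm\mathbf I)$. W.h.p., $\|\mathbf x\|_0\le k/2+2t$. Hence
$$\mathrm P(\mathbf x)\le\tfrac12\|\boldsymbol\xi\|^2+\lambda k/2+C\sqrt\varepsilon\,k.$$
We conclude by (12), fixing $\varepsilon$ small.

*Part ii).* Condition on $(\mathbf A_S,\mathbf y)$. Let $(H_\alpha)$ be the orthonormal Hermite polynomials in the entries of $\sqrt m\mathbf A_B$. By the Cauchy–Schwarz inequality, it suffices to show that
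$$V\triangleq\sum_{1\le|\alpha|\le D}(\mathbb E_1H_\alpha)^2=o(1).$$

Given $(\mathbf s,T)$, the $i$-th row $\mathbf z$ satisfies
$$\mathbb E\exp\big(\boldsymbol\theta^{\mathrm T}\mathbf z-\|\boldsymbol\theta\|^2/2\big)=\exp\big(\mu_i\boldsymbol\theta^{\mathrm T}\mathbf v-\beta(\boldsymbol\theta^{\mathrm T}\mathbf v)^2/2\big).$$
In terms of monic Hermite polynomials, this reads $\mathbb E\,\mathrm{He}_\alpha(\mathbf z)=\beta^{q/2}\mathrm{He}_q(\mu_i/\sqrt\beta)\,\mathbf v^\alpha$, where $q=|\alpha|$.

Let $(\mathbf s',T')$ be an independent copy of $(\mathbf s,T)$. Set $J=|T\cap T'|$ and $Z=\boldsymbol\mu^{\mathrm T}\boldsymbol\mu'$. We have $\sum_{|\alpha|=q}\mathbf v^\alpha\mathbf v'^\alpha/\alpha!=(J/t)^q/q!$. Multiplying over the rows and applying Mehler's formula gives
$$V=\sum_{j=1}^D\mathbb E\big[\Phi_j\,(J/t)^j\big],$$
where $\Phi_j$ is the $j$-th Taylor coefficient of
$$\Phi(u)=(1-\beta^2u^2)^{-m/2}\exp\Big(\frac{uZ-\beta u^2(\|\boldsymbol\mu\|^2+\|\boldsymbol\mu'\|^2)/2}{1-\beta^2u^2}\Big).$$

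Both $\|\boldsymbol\mu\|^2$ and $\|\boldsymbol\mu'\|^2$ are at most $Cm$. For complex $|u|\le1/2$, we thus have $|\Phi(u)|\le\exp(Cm|u|^2+2|uZ|)$. The hypotheses imply $D\le k\le m$. Cauchy's estimate on the circle of radius $j/(2|Z|+2\sqrt{jm})\le1/2$ then yields
$$|\Phi_j|\le\big(C(|Z|+\sqrt{jm})/j\big)^j.\tag{10}$$

Khintchine's inequality in $\mathbf s$ gives $(\mathbb E|Z|^j)^{1/j}\le C\sqrt j\,m/(a^2\sqrt k)$. The $i$-th factorial moment of $J$ is at most $(t^2/N)^i\le1$. Hence $\mathbb EJ^j$ is at most the number of partitions of $j$ elements, which is at most $j^j$. As $J$ and $Z$ are independent, (10) gives
$$V\le\sum_{j=1}^D\Big[C\sqrt D\Big(\frac m{a^2k^{3/2}}+\frac{\sqrt m}k\Big)\Big]^j .$$
The bracket tends to zero because $m=o(m_D)$. As in (8), the first term is at most the second when $a^2=m/k$. ∎

## Appendix B. Technical lemmas

The first lemma is the averaging argument of [7].

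**Lemma 2.** *If $\mathbf H$ is symmetric and $\|\mathbf z\|_0\le K$, then $|\mathbf z^{\mathrm T}\mathrm{off}(\mathbf H)\mathbf z|\le\delta_L(\mathbf H)\|\mathbf z\|^2$.*

*Proof.* Let $q=\|\mathbf z\|_0$. The claim is immediate if $q\le L$. Otherwise, restrict $\mathbf z$ to a uniform subset of its support of size $L$. In expectation, this multiplies the quadratic form by $\frac{L(L-1)}{q(q-1)}$ and $\|\mathbf z\|^2$ by $L/q$. The form is therefore bounded in absolute value by $\frac{q-1}{L-1}\|\mathrm{off}(\mathbf H)\|_{(L)}\|\mathbf z\|^2$. ∎

We use two classical facts.

- For $L\le q$, the singular values of a $q\times L$ standard Gaussian matrix lie within $\sqrt L+u$ of $\sqrt q$, with probability at least $1-2e^{-u^2/2}$ [18].
- For $\mathbf Q\succeq0$ and $\mathbf g$ standard Gaussian, $|\mathbf g^{\mathrm T}\mathbf Q\mathbf g-\mathrm{tr}\,\mathbf Q|\le2\|\mathbf Q\|_F\sqrt u+2\|\mathbf Q\|u$, with probability at least $1-2e^{-u}$ [19].

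Let $\mathbf G$ be standard Gaussian with $q\ge L$ rows and at most $n$ columns. The first fact with $u=2\sqrt{L\log n}$ and a union bound show that, w.h.p.,
$$\|\mathbf G^{\mathrm T}\mathbf G-q\mathbf I\|_{(L)}\le C\big(\sqrt{qL\log n}+L\log n\big).\tag{11}$$
The same bound, with $C$ doubled, holds for $\mathrm{off}(\mathbf G^{\mathrm T}\mathbf G)$.

**Lemma 3.** *The following hold w.h.p.*

- *$\|\mathbf A^{\mathrm T}\mathbf A-\mathbf I\|_{(k)}=o(1)$, $\|\boldsymbol\xi\|^2\le2k$ and $\|\boldsymbol\Pi\boldsymbol\xi\|^2=o(k)$.*
- *Each of $\|\mathbf A^{\mathrm T}\mathbf y-\mathbf x^\dagger\|_\infty$, $\|\hat{\mathbf x}-\mathbf x^\dagger\|_\infty$ and $\omega$ is at most $C\sqrt{k\log n/m}$.*
- *The value of $\hat{\mathbf x}$ is*
$$\mathrm P(\hat{\mathbf x})=\tfrac12\|\boldsymbol\xi\|^2+\lambda k-o(k).\tag{12}$$

*Proof.* The first item follows from (11), chi-square concentration and $\mathbb E\|\boldsymbol\Pi\boldsymbol\xi\|^2\le k^2/m$.

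For the second item, each of the following variables is conditionally a centered Gaussian, with variances that are w.h.p. uniformly $O(k/m)$:

- $\mathbf a_j^{\mathrm T}(\mathbf y-x_j^\dagger\mathbf a_j)$, given the noise and the other columns;
- each entry of $\hat{\mathbf x}_S-\mathbf x_S^\dagger=(\mathbf A_S^{\mathrm T}\mathbf A_S)^{-1}\mathbf A_S^{\mathrm T}\boldsymbol\xi$, given $\mathbf A_S$;
- $\mathbf a_j^{\mathrm T}\mathbf w$ for $j\in B$, given $\mathbf w=(\mathbf I-\boldsymbol\Pi)\boldsymbol\xi$.

We conclude by a union bound, using (11) with $L=1$ to control $\|\mathbf a_j\|^2-1$. Finally, (12) follows from $\|\hat{\mathbf x}\|_0=k$ and $\|\mathbf w\|^2=\|\boldsymbol\xi\|^2-\|\boldsymbol\Pi\boldsymbol\xi\|^2$. ∎

**Lemma 4.** *Let $\mathbf Q\succeq0$ be a random $N\times N$ matrix of rank at most $q$, where $\log n\le q\le N$. If its law is invariant under orthogonal conjugation, then w.h.p.*
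$$\max_{i,j}\Big|Q_{ij}-\mathbb 1_{i=j}\frac{\mathrm{tr}\,\mathbf Q}N\Big|\le\frac{C\|\mathbf Q\|\sqrt{q\log n}}N .$$

*Proof.* Conjugate $\mathbf Q$ by an independent uniform rotation, and condition on $\mathbf Q$. The resulting quadratic form at a fixed unit vector has the law of $\mathbf g^{\mathrm T}\mathbf Q\mathbf g/\|\mathbf g\|^2$.

With probability $1-O(n^{-3})$, the numerator is $\mathrm{tr}\,\mathbf Q+O(\|\mathbf Q\|\sqrt{q\log n})$ and the denominator is $N+O(\sqrt{N\log n})$. Since $\mathrm{tr}\,\mathbf Q\le q\|\mathbf Q\|$ and $q\le N$, the ratio is within $C\|\mathbf Q\|\sqrt{q\log n}/N$ of $\mathrm{tr}\,\mathbf Q/N$.

Apply this to all coordinate vectors and to their normalized pairwise sums. A union bound and polarization give the claim. ∎
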